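# The Extent of Vacuity in Regularized Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization is the usual safeguard when Temporal Difference (TD) learning is run off-policy with function approximation. Manek and Kolter showed that it can fail. On one three-state chain, at one sampling distribution next to a singularity, $\ell_2$-regularized linear TD is *vacuous*: no regularization strength does better than predicting zero. We determine how widespread this failure can be.

Take any finite ergodic chain and any compact set of sampling distributions at which $D(I-\gamma P)$ is not positive semidefinite, and extend the chain with a uniformly sampled cyclic counter. We construct a single choice of rewards and $O(1+\log(1/\epsilon))$ features, with relative representation error at most $\epsilon$, on which expected linear TD is stable. Yet its fixed points are vacuous at all of these distributions, under every convex penalty that is invariant to permuting and negating weights. This is impossible for small $\epsilon$ where $D(I-\gamma P)$ is positive definite, and the number of features has optimal order whenever the set has nonempty interior. A second construction is vacuous at every state, on all but an arbitrarily small fraction of its whole simplex of sampling distributions. That failure also holds at every stationary point of a bias-free ReLU network trained on the same features with weight decay.

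## 1 Introduction

Temporal Difference (TD) learning estimates the value function of a Markov process (MP) by repeatedly fitting it to its own one-step predictions. With linear features and on-policy samples, it converges to a solution whose error is within a constant factor of the best the features allow [14]. Off-policy, the iterates may diverge [3, 13], and the fixed point may be arbitrarily inaccurate [8]. Penalizing the weights is a common response.

Manek and Kolter [10] showed that this response can be useless. Their main result (Example 1 of [10]) is a three-state MP and a sampling distribution at which $\ell_2$-regularized TD is *vacuous*: at every regularization strength, its error is at least that of the zero function. The distribution is found numerically in a one-parameter family, within $10^{-5}$ of a parameter at which the TD equations are singular. They leave other penalties to future work. One could therefore hope that vacuity is an accident, which disappears if we perturb the distribution, change the penalty, or check that TD is stable.

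We show that none of these measures suffices, and we prove matching limits on how far the failure can extend. The results are listed in Table 1, and all of them concern the expected update of one-step semi-gradient TD. Let $P$ be the transition matrix, $\gamma$ the discount, and $D$ the diagonal matrix of sampling probabilities. We call a distribution *safe* if the quadratic form of $D(I-\gamma P)$ is positive definite, and *unsafe* if it takes a negative value. Almost every distribution is one or the other.

**One model can be vacuous on any compact set of unsafe distributions.** We start from any finite ergodic chain and attach an independent counter, which we call a *clock* and sample uniformly. **Theorem 1** gives nearly exact features on which TD is stable, but vacuous throughout the chosen set. The same instance works for all symmetric convex penalties, including $\ell_2$, $\ell_1$, the elastic net and $\ell_p$-ball constraints. The family in [10] is indexed by $p\in[0,1]$, and vacuity is shown there at $p=0.102636$. A single clocked version of that chain, with our features and rewards, is vacuous for every $p\le0.38$ and every $p\ge0.62$. All $p\in[0.39,0.61]$ are safe.

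**Vacuity can hold at every state and at most distributions.** When the set is also convex, **Theorem 2** shows that no individual state is estimated better than by zero. This survives a separate penalty for each weight, and early stopping from zero. For every discount, there is an MP on which it happens at a uniformly random sampling distribution with probability as close to one as we like.

**The set of distributions and the number of features are sharp.** **Theorem 3** shows that sufficiently accurate features rule out vacuity at a safe distribution, whatever the clock. On a segment from a safe distribution to an unsafe one, the largest possible vacuous set for $k$ features and representation error $\epsilon$ has length $\Theta(\epsilon^{1/k})$. Examples with two features must therefore become fragile as $\epsilon\to0$, and about $\log(1/\epsilon)$ features are needed to remove this fragility.

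**The failure provably reaches neural networks.** The evidence for neural networks in [10] is experimental. **Theorem 4** proves vacuity at every stationary point of a bias-free ReLU network, of any depth and width, on the MPs of Theorem 2.

| | |
|---|---|
| **Theorem 1** | For any compact set of unsafe distributions, one clocked instance is stable and vacuous on the whole set, under all symmetric convex penalties. |
| **Theorem 2** | On compact convex unsafe sets, vacuity can hold at each state and for any coordinatewise shrinkage. On a suitable MP, it covers nearly the whole simplex. |
| **Theorem 3** | Safe distributions are not vacuous for small $\epsilon$. On a segment from safe to unsafe, the largest vacuous set has length $\Theta(\epsilon^{1/k})$. |
| **Theorem 4** | Vacuity at each state extends to stationary points of bias-free ReLU networks. |

Table 1: Summary of results.

## 2 Preliminaries and Notation

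Consider a finite MP with transition matrix $\bar P$, reward $R$, discount $\gamma\in(0,1)$ and value function $V=R+\gamma\bar PV\neq0$. We specify $V$ directly and set $R=(I-\gamma\bar P)V$. The feature matrix $\Phi$ has $k$ independent columns, and $D$ is the diagonal matrix of sampling probabilities. With $A=\Phi^\top D(I-\gamma\bar P)\Phi$ and $b=\Phi^\top DR$, the expected TD update at weights $w$ is

$$b-Aw=\Phi^\top D(I-\gamma\bar P)(V-\Phi w).\tag{1}$$

Norms are Euclidean, and vector inequalities are entrywise. The *representation error* is $\min_w\|\Phi w-V\|/\|V\|$. Following [10], $w$ is *vacuous* if $\|\Phi w-V\|\ge\|V\|$. We call $w$ *statewise vacuous* if $|\Phi w-V|\ge|V|$ at every state. This implies vacuity in every weighted $\ell_p$ norm.

TD is *stable* if the eigenvalues of $A$ have positive real parts. In that case, for each $\eta\ge0$, the expected $\ell_2$-regularized iteration with a small enough step converges to $(A+\eta I)^{-1}b$.

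**Penalties.** As in [9], a *fixed point* under a convex penalty $\Omega$ is a solution of

$$b-Aw\in\partial\Omega(w).\tag{2}$$

The regularization strength is part of $\Omega$, and $\Omega=\frac\eta2\|w\|^2$ is the setting of [10]. A *symmetric penalty* is a closed proper convex function $\mathbb R^k\to\mathbb R\cup\{\infty\}$ that is invariant under permutations and sign changes of the coordinates. The zero penalty is included. We use two standard properties, proved in Appendix A.1.

**Lemma 1.** Let $\Omega$ be proper and convex, and let $g\in\partial\Omega(w)$.

(i) If $\Omega$ is invariant under sign changes of the coordinates, then $w_jg_j\ge0$ for all $j$.

(ii) If $\Omega$ is also invariant under permutations, then $|w_i|>|w_j|$ implies $|g_i|\ge|g_j|$.

We call $w$ a *shrinkage point* if $w_j(b-Aw)_j\ge0$ for all $j$. This includes the equilibria of every regularizer, convex or not, that never pushes a weight away from zero. By (i), it includes the fixed points of symmetric penalties, of the group lasso, and of $\ell_1$ or $\ell_2$ penalties with a different strength on each weight.

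**Clocks.** Fix an irreducible aperiodic *base chain* $P$ on $n\ge2$ states, with stationary distribution $\pi$. A *clock* is a doubly stochastic $N\times N$ matrix $Q$. Running the two independently gives the MP $\bar P=P\otimes Q$ on pairs $(s,\ell)$. The states with a common $\ell$ form a *layer*. An *instance over $P$* consists of a clock, a value function and features on this MP. Taking $N=1$ recovers the base chain.

Sampling at a base distribution $\mu$ means giving $(s,\ell)$ probability $\mu(s)/N$. Thus $\pi$ is on-policy, and the clock leaves the ratios $\mu(s)/\pi(s)$ unchanged. Our counterexamples use irreducible clocks, so their MPs are irreducible.

**Gain.** Write $\langle x,y\rangle_\mu=\sum_s\mu(s)x(s)y(s)$. For a strictly positive *profile* $f\in\mathbb R^n$, define

$$a_f(\mu)=\frac{\gamma\langle f,Pf\rangle_\mu}{\langle f,f\rangle_\mu},\qquad a_*(\mu)=\sup_{f>0}a_f(\mu).\tag{3}$$

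Each $a_f$ is continuous on the closed simplex. We call $\mu$ *safe* if $a_*(\mu)<1$ and *unsafe* if $a_*(\mu)>1$. The next lemma, proved in Appendix A.2, shows that this agrees with the introduction.

**Lemma 2.**

(i) $\mu$ is safe exactly when the quadratic form of $\operatorname{diag}(\mu)(I-\gamma P)$ is positive definite, and unsafe exactly when it takes a negative value. The set $\{a_*=1\}$ has measure zero, and $\{a_*\ge1+\delta\}$ is compact for each $\delta>0$.

(ii) $\pi$ is safe. A compact set that omits $\pi$ is entirely unsafe once $\gamma$ is close enough to $1$.

(iii) If every row of $P$ is $\pi^\top$, then $a_*(\mu)=\frac\gamma2\big(1+\sqrt{\sum_s\pi(s)^2/\mu(s)}\big)$.

## 3 Our Counterexamples

We begin with a simple MP, which we call a *ladder*. It chains together copies of the $(w,2w)$ mechanism of [13], in the manner of the layered lower bounds in [15, 7].

Fix a profile $f$, a ratio $r>1$, a holding probability $q\in[0,1)$ and an integer $k\ge1$. The clock has layers $0,\dots,k$. It stays in place with probability $q$, and otherwise moves from $j$ to $j-1$ modulo $k+1$. Set

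$$V(s,j)=r^jf(s),\qquad(\Phi w)(s,j)=w_jf(s),\qquad w_0:=0.\tag{4}$$

Only layer $0$ lacks a feature, so the representation error is at most $r^{-k}$.

Consider any sampling distribution on the ladder that gives layer $j$ mass $m_j>0$ and conditional distribution $\mu_j$. Write $a_j=a_f(\mu_j)$. Substituting (4) into (1) gives

$$(b-Aw)_j=m_j\langle f,f\rangle_{\mu_j}\Big[(1-qa_j)(r^j-w_j)-(1-q)a_j(r^{j-1}-w_{j-1})\Big].\tag{5}$$

We say that the distribution *reverses* the ladder if

$$qa_j<1\quad\text{and}\quad(1-q)a_j\ge r(1-qa_j)\qquad\text{for }j=1,\dots,k.\tag{6}$$

For $q=0$ this says $a_j\ge r$. The small underestimate on layer $0$ then grows up the ladder at least as fast as the values do.

**Lemma 3.** If the sampling distribution reverses the ladder, then:

(i) TD is stable.

(ii) Every shrinkage point satisfies $w\le0$ and is statewise vacuous.

(iii) Let $w^{(0)}\le0$ and $w^{(t+1)}=S_t\big(w^{(t)}+\Gamma_t(b-Aw^{(t)})\big)$. Suppose $\Gamma_t$ is diagonal with $0\le(\Gamma_t)_{jj}\le1/A_{jj}$, and $S_t$ maps the nonpositive orthant into itself. Then every iterate is statewise vacuous.

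*Details.* By (5) and (6), $A$ is lower bidiagonal with positive diagonal and negative subdiagonal, and $b\le0$. This gives (i).

If $w_{j-1}\le0$ and $w_j>0$, then $(b-Aw)_j<0$, which is impossible at a shrinkage point. Induction from $w_0=0$ gives $w\le0$. Hence $\Phi w\le0<V$, which proves (ii).

For (iii), $I-\Gamma_tA$ is entrywise nonnegative and $\Gamma_tb\le0$, so each step preserves $w\le0$. □

Part (iii) covers schedules of multiplicative weight decay, soft thresholding and clipping, with any stopping time.

For example, take the three-state chain of [10]. Its rows are all $[\frac14,\frac14,\frac12]$, and $\gamma=0.99$. The profile $f=[1,2,1]^\top$ has

$$a_f(\mu)=1.2375\cdot\frac{1+\mu(2)}{1+3\mu(2)}.$$

So every $\mu$ with $\mu(2)\le0.1$ reverses the ladder with $r=1.04$ and $q=0$. This region stays fixed as $k$ grows and the representation error tends to zero.

### 3.1 One model can be vacuous on any compact set of unsafe distributions.

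With $q=0$, the base distributions that reverse a ladder form a half-space. The unsafe distributions can surround $\pi$, so covering them takes several ladders. The difficulty is that the ladders that are not reversed may be learned well. We must cancel that progress under every penalty.

**Theorem 1.** Let $U$ be a nonempty compact set of unsafe distributions for $(P,\gamma)$. There is a constant $C=C(P,\gamma,U)$ such that, for every $\epsilon\in(0,1)$, some instance over $P$ has the following properties.

(a) Its representation error is at most $\epsilon$. It has at most $C(1+\log(1/\epsilon))$ layers and features. The columns of $\Phi$ are nonnegative and orthogonal, and their lengths are within a factor $C$ of each other.

(b) At every base distribution, TD is stable and every symmetric penalty has a fixed point.

(c) At every $\mu\in U$, every fixed point $w$ of every symmetric penalty satisfies

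$$\|\Phi w-V\|\ge\|V\|,$$

with strict inequality unless $w=0$. This remains true if the norm is weighted by any base distribution, such as $\pi$ or $\mu$.

*Details.* We place most of the value on one *payload* layer with a small feature, so that learning it requires a large weight. A penalty that permits this weight is too weak to control the reversed ladder. Under a penalty that does not permit it, a *guard* layer is learned with the wrong sign, and this cancels all other progress.

**Constants.** Each $\mu\in U$ has a profile with $a_f>1$ on a neighborhood of $\mu$. By compactness, there are profiles $f_1,\dots,f_m$ and $r>1$ such that

$$\max_i a_{f_i}(\mu)\ge r^2\qquad\text{for all }\mu\in U.\tag{7}$$

Rescale them so that $\theta\le f_i\le1$ for some $\theta>0$. Set

$$c=\frac\gamma4,\qquad\tau=\frac{c^2(r-1)}{4mr}.$$

Choose an integer $L\ge1$ with $(r-1)\tau r^L\ge4/\theta$, and set

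$$\zeta=\tfrac12(r-1)\tau r^{-L},\qquad\sigma=\min\{\tau,\ \theta^2\zeta,\ \theta c^2/8\}.$$

None of these depends on $\epsilon$. Finally, let $h=\max\{L+1,\lceil\log(1/\epsilon)/\log r\rceil\}$.

**Construction.** The layers are a guard $G$, a payload $Y$, and ladder layers $(i,j)$ for $1\le i\le m$ and $0\le j\le h$. The clock is the deterministic cycle

$$G\to Y\to(m,h)\to\cdots\to(m,0)\to(m-1,h)\to\cdots\to(1,0)\to G.$$

On layer $\ell$, the value is $v_\ell f_\ell$ and the prediction is $w_\ell f_\ell$:

| Layer $\ell$ | Profile $f_\ell$ | Coefficient $v_\ell$ |
|---|---|---|
| $G$ | $\mathbf 1$ | $c$ |
| $Y$ | $\sigma\mathbf 1$ | $1/\sigma$ |
| $(i,j)$ | $f_i$ | $v_j:=\tau r^{j-h}$ |

The layers $(i,0)$ have no feature, so $w_{(i,0)}:=0$. Every other layer has its own weight. The choice of $\tau$ gives

$$\sum_{i=1}^m\sum_{j=0}^hv_j\le\frac{c^2}4,\qquad\sigma\le\tau<\frac{c^2}4.\tag{8}$$

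Let $\ell^+$ be the successor of $\ell$, and put $g=N(b-Aw)$ with $N=m(h+1)+2$. Equation (1) becomes

$$g_\ell=(v_\ell-w_\ell)\langle f_\ell,f_\ell\rangle_\mu-\gamma(v_{\ell^+}-w_{\ell^+})\langle f_\ell,Pf_{\ell^+}\rangle_\mu.\tag{9}$$

The *height* of a layer is the number of clock steps from it to the next layer without a feature, with height $0$ for those layers themselves.

**Part (a).** Setting $w_\ell=v_\ell$ on all layers with a feature leaves a squared residual of at most $mn\tau^2r^{-2h}\le n\epsilon^2$. The payload alone gives $\|V\|^2\ge n$. There are $mh+2$ features. Their supports are disjoint, and their lengths lie in $[\sigma\sqrt n,\sqrt n]$.

**Part (b).** Order the weights by height. By (9), $A$ is triangular with positive diagonal, so TD is stable.

Let $\Sigma$ be the diagonal part of $A$, and let $E=\Sigma-A$. The proximal map

$$F(z)=\arg\min_w\Big\{\tfrac12w^\top\Sigma w-w^\top(b+Ez)+\Omega(w)\Big\}$$

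is continuous and satisfies $b+Ez-\Sigma F(z)\in\partial\Omega(F(z))$. Lemma 1(i) gives

$$\Sigma_{\ell\ell}|F(z)_\ell|\le|b_\ell|+|E_{\ell\ell^+}||z_{\ell^+}|,$$

where the last term is absent at height $1$. Choosing side lengths in order of height, we obtain a box that $F$ maps into itself. Brouwer's theorem gives $w=F(w)$, which is (2).

**Part (c).** Fix $\mu\in U$ and a fixed point $w$. Lemma 1 applies to $g\in\partial(N\Omega)(w)$.

We measure error with the inner product $\langle x,y\rangle=\sum_\ell\langle x_\ell,y_\ell\rangle_\nu$, for an arbitrary base distribution $\nu$. Uniform $\nu$ gives the Euclidean norm up to scale. In this norm, (8) gives $\|V\|^2\le1+c^2+c^2/4<4$.

We first claim that $w_\ell\le v_\ell$ for all $\ell$. This holds at height $0$. If it holds at $\ell^+$ and $w_\ell>v_\ell>0$, then (9) gives $g_\ell<0$, contrary to Lemma 1(i). The claim follows by induction on height. Using (9) and Lemma 1(i) again,

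$$w_Y>0\ \Longrightarrow\ 0\le g_Y\le\sigma,\qquad\quad w_{(i,j)}>0\ \Longrightarrow\ 0\le g_{(i,j)}\le\tau.\tag{10}$$

Let $y=\sigma w_Y$ be the prediction on the payload, where the true value is $1$.

*Case 1: $y\ge c^2/4$.* Then $w_Y\ge c^2/(4\sigma)\ge2/\theta$, and $|g_Y|\le\sigma$ by (10). Use (7) to choose $i$ with $\alpha:=a_{f_i}(\mu)\ge r^2$, and write $x_j=-w_{(i,j)}$. For $j\ge1$, (9) reads

$$g_{(i,j)}=\langle f_i,f_i\rangle_\mu\big[v_j+x_j-\alpha(v_{j-1}+x_{j-1})\big].\tag{11}$$

Note that $\alpha v_{j-1}\ge rv_j$. If $x_{j-1}\ge0$ and $x_j<0$, then $g_{(i,j)}<0<w_{(i,j)}$, contrary to Lemma 1(i). Since $x_0=0$, every $x_j$ is nonnegative.

Suppose that $x_j<2/\theta$ for all $j$. Each weight on this ladder is then smaller in magnitude than $w_Y$, so Lemma 1(ii) gives $|g_{(i,j)}|\le\sigma$. As $\langle f_i,f_i\rangle_\mu\ge\theta^2$, equation (11) yields

$$x_j\ge r^2x_{j-1}+(r-1)v_j-\sigma/\theta^2.$$

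For $j\ge h-L$ we have $(r-1)v_j\ge2\zeta$, and $\sigma/\theta^2\le\zeta$. So $x_j\ge r^2x_{j-1}+\zeta$ for these $j$, and

$$x_h\ge r^{2L}\zeta=\tfrac12(r-1)\tau r^L\ge2/\theta.$$

This contradicts the supposition, so some $x_j$ is at least $2/\theta$. On that layer, $V-\Phi w=(v_j+x_j)f_i\ge2$ at every state. Therefore $\|\Phi w-V\|^2\ge4>\|V\|^2$.

*Case 2: $y<c^2/4$.* Write $x=-w_G$. Since $y\le\frac12$ and $\gamma=4c$, equation (9) gives

$$g_G=c+x-\gamma(1-y)\le x-c.\tag{12}$$

If $x<0$, then $g_G<0<w_G$, which is impossible. So $x\ge0$. Since $f_i\le1$,

$$\langle\Phi w,V\rangle\le-cx+y+\sum_{i,j}\max\{w_{(i,j)},0\}\,v_j.\tag{13}$$

Suppose $x\ge c/2$. Using $w_{(i,j)}\le v_j\le1$ and (8), the right side of (13) is at most $-c^2/2+c^2/4+c^2/4=0$.

Suppose instead $x<c/2$. Then (12) gives $|g_G|>c/2>\tau$. Any other weight with $w_\ell>x=|w_G|$ would have $|g_\ell|\ge|g_G|>\tau$ by Lemma 1(ii), contrary to (10). So all other weights are at most $x$, and in particular $y\le\sigma x$. The right side of (13) is then at most $x(-c+\sigma+c^2/4)\le0$.

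In both subcases $\langle\Phi w,V\rangle\le0$. Hence $\|\Phi w-V\|^2\ge\|V\|^2+\|\Phi w\|^2$, and the last term is positive unless $w=0$. □

By Lemma 2(i), we may take $U=\{a_*\ge1+\delta\}$ for any $\delta>0$. By Lemma 2(ii), we may take $U$ to be everything outside a given open neighborhood of $\pi$, provided $\gamma$ is close enough to $1$.

***The Pitfalls of Regularization* and our counterexample.** The family in [10] is $\mu=[0.56(1-p),\,0.56p,\,0.44]$, on the three-state chain above. By Lemma 2(iii), it is unsafe exactly when

$$\frac1{8.96\,p(1-p)}+\frac{25}{44}>\Big(\frac2{0.99}-1\Big)^2,$$

that is, when $p(1-p)<0.2361\ldots$. Theorem 1 therefore gives one instance over that chain that is vacuous for all $p\in[0,0.38]\cup[0.62,1]$.

The large errors in Example 2 of [10] come from values of $\eta$ at which $A+\eta I$ is singular. Here there are no such values. Indeed $\Sigma=\Phi^\top D\Phi$, and every eigenvalue of $\Sigma^{-1}A$ equals $1$, as it would in ordinary regression.

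### 3.2 Vacuity can hold at every state and at most distributions.

Theorem 1 uses the same sampling distribution on every layer, and a penalty that treats all weights alike. For convex sets we can remove both restrictions and strengthen the conclusion.

**Theorem 2.**

(a) Let $U$ be a nonempty compact convex set of unsafe distributions for $(P,\gamma)$. There is $r>1$ such that, for every $k\ge1$, some $k$-feature ladder over $P$ has representation error at most $r^{-k}$ and the following property. It is reversed by every sampling distribution that has positive layer masses and has $\mu_1,\dots,\mu_k\in U$.

(b) Let $\gamma,\epsilon,\delta\in(0,1)$, and put $k=\lceil\log_2(1/\epsilon)\rceil$ and $n=1+\lceil64\gamma^{-2}\ln(k/\delta)\rceil$. There is a ladder with $k$ features, $(k+1)n$ states and representation error at most $\epsilon$ with the following property. A distribution drawn uniformly from the simplex on all its states reverses it with probability at least $1-\delta$.

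At each of these reversing distributions, Lemma 3 applies. In particular, TD is stable and every shrinkage point is statewise vacuous.

*Details.* (a) Take $f_1,\dots,f_m$ as in (7). The functions

$$J_i(\mu)=\gamma\langle f_i,Pf_i\rangle_\mu-\langle f_i,f_i\rangle_\mu$$

are linear in $\mu$, and $\min_{\mu\in U}\max_iJ_i(\mu)>0$. By the minimax theorem, some probability vector $\lambda$ has $\sum_i\lambda_iJ_i>0$ throughout $U$.

Define $f(s)=(\sum_i\lambda_if_i(s)^2)^{1/2}$. By Cauchy–Schwarz, $f(s)f(s')\ge\sum_i\lambda_if_i(s)f_i(s')$. Since $P$ is nonnegative,

$$\gamma\langle f,Pf\rangle_\mu-\langle f,f\rangle_\mu\ge\sum_i\lambda_iJ_i(\mu)>0\qquad(\mu\in U).$$

The ladder with this profile, $q=0$ and $r=\min_Ua_f>1$ satisfies (6).

(b) Let every row of $P$ be $\pi^\top$, where $\pi(1)=\frac12$ and the remaining mass is spread evenly. Let $K=8/\gamma$. Take $f(1)=K$ and $f(s)=1$ otherwise, with $r=2$ and $q=0$. If $\mu(1)\le K^{-2}$, then

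$$a_f(\mu)=\frac{\gamma(\mu^\top f)(\pi^\top f)}{\langle f,f\rangle_\mu}\ge\frac{\gamma K/2}{1+K^2\mu(1)}\ge2.$$

A uniform point of a simplex is a normalized vector of independent exponentials. So all layer masses are positive almost surely, and each $\mu_j$ is uniform on the $n$-state simplex. Hence

$$\Pr[\mu_j(1)>K^{-2}]=(1-K^{-2})^{n-1}\le e^{-\gamma^2(n-1)/64}\le\delta/k.$$

A union bound over $j=1,\dots,k$ completes the proof. □

### 3.3 The set of distributions and the number of features are sharp.

We now bound what any instance over $P$ can do. For safe $\mu$, write

$$\beta(\mu)=(1-a_*(\mu))\min_s\mu(s)>0.$$

Part (a) below is the standard coercivity argument for projected equations (Céa's lemma). We include it to show that its constant does not depend on the clock.

**Theorem 3.** Let $\mu_0$ be safe and $\mu_1$ unsafe, and let $\mu_t=(1-t)\mu_0+t\mu_1$. Put $\beta=\beta(\mu_0)$. Let $k\ge1$ and $\epsilon\in(0,1)$. Every instance over $P$ with $k$ features and representation error at most $\epsilon$ satisfies the following.

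(a) At $\mu_0$, $A$ is invertible and $\|\Phi A^{-1}b-V\|\le(2\epsilon/\beta)\|V\|$. So unregularized TD is not vacuous there if $\epsilon<\beta/2$.

(b) Let $T$ be the set of $t\in[0,1]$ such that, at $\mu_t$, either $A$ is singular or $A^{-1}b$ is vacuous. Its Lebesgue measure satisfies

$$|T|\le\frac{10}\beta\,\epsilon^{1/k}.$$

Conversely:

(c) There is $c_0=c_0(P,\gamma,\mu_0,\mu_1)>0$ such that, for all $k$ and $\epsilon$, some $k$-feature ladder over $P$ with representation error at most $\epsilon$ is reversed by $\mu_t$ for every $t\in[1-c_0\epsilon^{1/k},1]$.

*Details.* Let $M_t=\operatorname{diag}(\mu_t)\otimes I-\gamma(\operatorname{diag}(\mu_t)P)\otimes Q$, so that $NA=\Phi^\top M_t\Phi$. A doubly stochastic matrix has operator norm at most $1$. So does $\operatorname{diag}(\mu_t)P$, whose entries are nonnegative and sum to $1$. Hence $\|M_t\|\le2$.

Given a vector $x$, let $f(s)=\|x(s,\cdot)\|$. By Cauchy–Schwarz and (3), extended to $f\ge0$ by continuity,

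$$x^\top M_0x\ge\langle f,f\rangle_{\mu_0}-\gamma\langle f,Pf\rangle_{\mu_0}\ge\beta\|x\|^2.\tag{14}$$

Let $e=V-\Phi\hat w$ be the least-squares residual. When $A$ is invertible, let $z=V-\Phi A^{-1}b$. Then $\Phi^\top M_tz=0$, and $z=e+\Phi u$ for some $u$.

(a) Invertibility follows from (14). The error bound follows from

$$\beta\|z\|^2\le z^\top M_0z=e^\top M_0z\le2\|e\|\|z\|.$$

(b) The set $T$ is semialgebraic, hence measurable. We may assume $|T|>0$ and $\epsilon\le\frac12$, since otherwise the bound is trivial. A change of feature basis does not affect $T$, so take the columns of $\Phi$ to be orthonormal.

Let $B_t=\Phi^\top M_t\Phi$ and $\chi(t)=\det B_t$. This is a polynomial of degree at most $k$. By (14), all singular values of $B_0$ are at least $\beta$, so $|\chi(0)|\ge\beta^k$.

Suppose $t\in T$ and $B_t$ is invertible. Then

$$\|u\|^2=\|z\|^2-\|e\|^2\ge\tfrac34\|V\|^2,\qquad\|B_tu\|=\|\Phi^\top M_te\|\le2\epsilon\|V\|.$$

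So the smallest singular value of $B_t$ is at most $4\epsilon/\sqrt3\le\frac52\epsilon$, and the others are at most $2$. Thus $|\chi|\le\frac54\epsilon\,2^k$ on all of $T$, including its singular points.

Remez's inequality [5, Section 5.1] gives $\max_{[0,1]}|\chi|\le(4/|T|)^k\sup_T|\chi|$ for every real polynomial $\chi$ of degree at most $k$ and every measurable $T\subseteq[0,1]$ of positive measure. Therefore $\beta^k\le(8/|T|)^k\cdot\frac54\epsilon$, which implies (b).

(c) Choose $f$ with $\alpha:=a_f(\mu_1)>1$. The map $t\mapsto a_f(\mu_t)$ is a ratio of affine functions with positive denominator. It is therefore monotone, with some Lipschitz constant $\Lambda$. It is increasing because $a_f(\mu_0)<1$. Set

$$c_0=\frac{1-1/\alpha}{1+\Lambda},\qquad\delta=c_0\epsilon^{1/k},\qquad r=\epsilon^{-1/k},\qquad q=\frac{1-\delta}\alpha.$$

For $t\in[1-\delta,1]$, the gain $a=a_f(\mu_t)$ lies in $[\alpha-\Lambda\delta,\alpha]$. In particular $a\ge\alpha-1+1/\alpha\ge1$, and $\delta\le1-qa\le(1+\Lambda)\delta$. It follows that

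$$(1-q)a\ge1-1/\alpha=r(1+\Lambda)\delta\ge r(1-qa).$$

This is (6), and the representation error is at most $r^{-k}=\epsilon$. □

The upper bound (b) needs only the failure of unregularized TD, while (c) gives statewise failure at every shrinkage point. The two bounds still agree up to a factor independent of both $k$ and $\epsilon$.

**The number of features in Theorem 1 has optimal order.** Suppose $U$ has an interior point $\mu_1$, and take $\mu_0=\pi$. For any instance that is vacuous throughout $U$, the set $T$ contains an interval of some length $d>0$ that depends only on $U$ and the segment. Part (b) then gives

$$k\ge\frac{\log(1/\epsilon)}{\log(10/(\beta d))}.$$

Since $k$ is at most the number of states, some enlargement of the base chain is also unavoidable as $\epsilon\to0$.

**Some restriction on the penalty is necessary.** A general quadratic penalty $\frac12w^\top Hw$ can encode the answer. Let $\Pi$ be the orthogonal projection onto $\hat w^\perp$. If $\hat w^\top A\hat w\ne0$, block inversion gives

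$$(A+\eta\Pi)^{-1}b\ \longrightarrow\ \frac{\hat w^\top b}{\hat w^\top A\hat w}\,\hat w\qquad(\eta\to\infty).$$

The limit is the TD solution for the single feature $\Phi\hat w$, which has the same representation error. A limit of vacuous weights is vacuous. So any $t$ at which every $H\succeq0$ is vacuous lies in the set $T$ of this one-feature instance. By (b), that set has measure at most $10\epsilon/\beta$, however many features are used.

### 3.4 Extension to multi-layer networks

We now use the ladder's feature vectors as inputs to a fully connected network with ReLU or leaky-ReLU activations, a linear output and no biases. Its depth and widths are arbitrary. Backpropagation may use any value for the derivative of an activation at zero.

**Theorem 4.** Train such a network by semi-gradient TD on a ladder, under a distribution that reverses it. Apply weight decay $\eta\ge0$ to the first layer and any regularization to the other layers. The network can represent $V$ with relative error at most $r^{-k}$. However, whenever the expected update of the first layer is zero, the output is nonpositive at every state. Every stationary point is therefore statewise vacuous.

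*Details.* Write the network as $x\mapsto\psi(Wx)$, where the first layer $W$ has columns $W_1,\dots,W_k$. The function $\psi$ is positively homogeneous of degree one. The input at $(s,j)$ is $f(s)$ times the $j$th unit vector, and it is zero on layer $0$. So the vector of outputs is $\Phi w$, with $w_j=\psi(W_j)$. A single path of positive weights realizes $w_j=r^j$, which gives the representation claim.

The output of each activation equals its input times the derivative used by backpropagation. Hence the backpropagated gradient satisfies $\nabla\psi(z)^\top z=\psi(z)$ for all $z$.

Let $\Delta=(I-\gamma\bar P)(V-\Phi w)$ be the vector of expected TD errors. The expected update of $W_j$ vanishes when

$$\sum_sm_j\mu_j(s)\,\Delta(s,j)\,f(s)\,\nabla\psi\big(f(s)W_j\big)=\eta W_j.$$

Take the inner product with $W_j$. By (1), this gives

$$w_j(b-Aw)_j=\eta\|W_j\|^2\ge0.$$

So $w$ is a shrinkage point, and Lemma 3(ii) applies. □

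## 4 Related Work

The closest work is Manek and Kolter [10], which introduced vacuity and gives the strongest earlier result on it that we know. It builds on Kolter's example of unbounded fixed-point error [8]. Theorem 1 extends their Example 1 from one chain to clocked versions of every ergodic chain, from one distribution to every compact unsafe set, and from $\ell_2$ to all symmetric penalties. It also guarantees stability.

The classical divergence examples are due to Baird [3] and to Tsitsiklis and Van Roy [13]. Bertsekas [4] showed that TD can converge to a poor solution even on-policy when the features are poor. In the example of Amortila, Jiang and Xie [2], both $A$ and $b$ vanish, so a penalty with a unique minimum at zero returns zero. That failure depends on an exact cancellation at a distribution without full support.

**Error amplification in layered MPs.** Wang, Foster and Kakade [15] and Chen, Scherrer and Bartlett [7] use layers with geometrically growing values to amplify sampling noise, and so obtain exponential sample complexity lower bounds. Our ladder borrows that idea. What we add is control of the sign of every weight under unknown regularization, the guard and payload that combine several ladders, and the matching $\epsilon^{1/k}$ bounds.

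Perdomo et al. [12] characterize when linear estimators succeed with exactly realizable values, and argue that ridge penalties are unlikely to remove the obstructions. Amortila, Jiang and Szepesvári [1] determine optimal approximation factors under misspecification. Neither describes the set of distributions on which a whole regularization path is vacuous.

**Conditions under which TD is safe.** Positive definiteness of $D(I-\gamma P)$ is the standard route to stability [14], and Emphatic TD reweights updates to obtain it [16]. Kolter [8] bounds the error on a feature-dependent convex set of distributions. Overmars, Goseling and Boucherie [11] give explicit sufficient conditions for reversible chains. Theorem 1 is a converse to the positive definiteness condition: once clocks are allowed, a single instance can fail on any compact set where the form takes negative values.

Brandfonbrener and Bruna [6] use homogeneity to compare on-policy TD in ReLU networks with the zero function. Theorem 4 applies the same kind of identity to each column of the first layer.

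## 5 Conclusion

Vacuity requires neither a singularity nor a finely tuned sampling distribution. With logarithmically many nearly exact features, TD on a clocked chain can be stable and still do no better than zero, under every symmetric penalty, on any compact set of unsafe distributions. Safe distributions are protected when the features are accurate enough. The rate $\epsilon^{1/k}$ explains why small examples make the problem look rare.

In particular, checking the eigenvalues of $A$ does not detect this failure, and sweeping the regularization strength does not repair it. Moving the sampling distribution into the safe set does repair it when the representation error is small enough.

Our results do not cover the measure-zero boundary $a_*=1$, gradient-TD methods that add the penalty to a squared Bellman objective, or networks with biases or normalization layers. It remains open whether those methods and architectures can be vacuous on comparably large sets.

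## References

[1] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

[2] P. Amortila, N. Jiang, and T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

[3] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[4] D. P. Bertsekas. A counterexample to temporal differences learning. *Neural Computation*, 7(2), 1995.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

[7] L. Chen, B. Scherrer, and P. L. Bartlett. Infinite-horizon offline reinforcement learning with linear function approximation: Curse of dimensionality and algorithm. arXiv:2103.09847, 2021.

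[8] J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

[9] J. Z. Kolter and A. Y. Ng. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.

[10] G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. *NeurIPS*, 2022.

[11] M. Overmars, J. Goseling, and R. J. Boucherie. Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains. arXiv:2510.25514, 2025.

[12] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

[13] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

[14] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

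[15] R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

[16] R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

## A Details of the Preliminary Lemmas

### A.1 Subgradients of symmetric penalties

We prove Lemma 1. If $\Omega(w')=\Omega(w)$, the subgradient inequality gives $g^\top w'\le g^\top w$. Taking $w'$ to be $w$ with coordinate $j$ negated proves (i).

For (ii), form $w'$ by exchanging the magnitudes of coordinates $i$ and $j$ and giving them the signs of $g_i$ and $g_j$, with either sign at zero. Then

$$|g_i||w_j|+|g_j||w_i|\le g_iw_i+g_jw_j\le|g_i||w_i|+|g_j||w_j|.$$

This rearranges to $(|g_i|-|g_j|)(|w_i|-|w_j|)\ge0$. □

### A.2 Safe and unsafe distributions

We prove Lemma 2, writing $D=\operatorname{diag}(\mu)$.

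If $\mu$ lacks full support, irreducibility gives states $s,s'$ with $\mu(s)>0=\mu(s')$ and $P(s,s')>0$. Sending $f(s')\to\infty$ with the other entries fixed shows that $a_*(\mu)=\infty$. In particular, the quadratic form takes a negative value.

If $\mu$ has full support, the supremum in (3) may be taken over all $f\ne0$. This is because replacing $f$ by $|f|$ cannot decrease the ratio, and positive vectors are dense among nonnegative ones. So $a_*(\mu)$ is $\gamma$ times the largest eigenvalue of the symmetric part of $D^{1/2}PD^{-1/2}$. These two cases prove the equivalences in (i).

The function $a_*$ is continuous in the interior of the simplex and infinite on its boundary. As a supremum of continuous functions, it is lower semicontinuous everywhere. It is therefore continuous as a map into $(0,\infty]$, and $\{a_*\ge1+\delta\}$ is compact.

Stationarity and the inequality $2f(s)f(s')\le f(s)^2+f(s')^2$ give $\langle f,Pf\rangle_\pi\le\langle f,f\rangle_\pi$. So $a_*(\pi)\le\gamma$, and $\pi$ is safe. The determinant of the symmetric part of $D(I-\gamma P)$ is a polynomial in $\mu$ that is nonzero at $\pi$ and vanishes on $\{a_*=1\}$. Hence that set has measure zero. This completes (i).

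If $\mu\ne\pi$, choose $x$ with $\mu^\top(P-I)x>0$. For small $t>0$, the profile $f=\mathbf 1+tx$ satisfies

$$\langle f,(P-I)f\rangle_\mu=t\,\mu^\top(P-I)x+O(t^2)>0.$$

Thus $a_*(\mu)/\gamma>1$. This ratio does not depend on $\gamma$, and by continuity it is bounded away from $1$ on any compact set that omits $\pi$. This proves (ii).

For (iii), both sides are infinite without full support. Otherwise $D^{1/2}PD^{-1/2}=xy^\top$, with $x(s)=\sqrt{\mu(s)}$ and $y(s)=\pi(s)/\sqrt{\mu(s)}$. The largest eigenvalue of its symmetric part is $\frac12(x^\top y+\|x\|\|y\|)$. Since $x^\top y=\|x\|=1$, the formula follows. □
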